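\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}

\newtheorem{state}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{On a short proof of the bound for the measure of a cluster structure in a compact metric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A cluster structure in a metric space with a finite Borel measure consists of $k$ sets of diameter at most $2r$ at mutual distances at least $r$. Pushnyakov bounded the largest measure of such a structure from below in terms of the density $\delta$ of medium distances and the densities $\alpha$ and $\beta$ of anticliques of orders $k$ and $k+1$. We prove his theorem by two averaging arguments carried out directly in the given space. The proof needs fewer hypotheses and gives a stronger conclusion: the structure covers at least the fraction $1-\sqrt{k\delta}-\beta/\alpha$ of the space.

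\textit{Keywords}: clustering, compact metric space, Borel measure, anticlique, averaging.
\end{abstract}

\section{Introduction}

Let a compact metric space carry a finite Borel measure. We ask when the distances between a few random points reveal that most of the measure lies in $k$ separated clusters of bounded diameter.

Pushnyakov~\cite{push1} showed that two conditions suffice: medium distances should be rare, and so should anticliques of order $k+1$, that is, tuples of $k+1$ pairwise distant points. In~\cite{push2} he added the condition that anticliques of order $k$ are not rare, and obtained a bound with a much better dependence on the measure of anticliques of order $k+1$. His proof, the only one known to us, partitions a finite space greedily, examines a maximal matching of long edges in each part, and compares the numbers of anticliques with symmetric polynomials in the sizes of the parts. Compact spaces are then reached through finite approximations and the Blaschke selection theorem.

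In this paper we replace that argument by two steps. First, the balls around the points of a suitably chosen anticlique of order $k$ already cover almost everything. Second, we move their centres to points with few medium edges and separate the clusters by deleting an annulus around each new centre. The only results used are Fubini's theorem and the Cauchy--Schwarz inequality.

The ingredients have precedents. Covering by balls around pairwise distant points is familiar from Gonzalez~\cite{gonzalez} and from Alon, Dar, Parnas and Ron~\cite{adpr}. Choosing a clique by averaging is standard in extremal graph theory; see, for example, \cite[Theorem~14]{es}. The count of extensions of an anticlique occurs in \cite[Proposition~3]{push2}, where it controls the exceptional parts of the greedy partition, and a centre with few medium edges is chosen in \cite[Proposition~7]{push1}. Assigning a point to the first ball that reaches it, and discarding it if it lies near the boundary, is the rule of Linial and Saks~\cite{ls}. Our contribution is to combine these devices so that they produce the whole structure.

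\section{Statement of the problem}

Throughout, $(X,\rho)$ is a separable metric space, in which we allow distinct points to be at distance zero, and $\mu$ is a finite nonzero Borel measure on it. This includes both settings of~\cite{push2}: compact metric spaces, and finite semimetric spaces with the uniform measure. Separability serves only to make $\rho$ measurable with respect to the product $\sigma$-algebra. The hypotheses and conclusions of~\cite{push1,push2} are homogeneous in $\mu$, so we normalize $\mu(X)=1$. Fix $r>0$ and an integer $k\gs1$. We write $B_s(x)$ for the closed ball of radius $s$ around $x$, and follow the terminology of~\cite{push2}.

\begin{dfn}
A $2r$-cluster is a Borel set of diameter at most $2r$. An $r$-cluster structure of order $k$ is a family $\mathcal X$ of $2r$-clusters $X_1,\dots,X_k$ such that $\rho(x,y)\gs r$ whenever $x\in X_i$, $y\in X_j$ and $i\ne j$. Its measure is $\mu(\mathcal X)=\sum_i\mu(X_i)$.
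\end{dfn}

The definition permits empty clusters. Remark~\ref{rem:nonempty} shows that they can be avoided under the hypotheses of~\cite{push2}.

A pair $(x,y)$ with $r<\rho(x,y)\ls3r$ is a \textit{medium edge}. Put
$$
R(x)=B_{3r}(x)\setminus B_r(x),\qquad m(x)=\mu(R(x)).
$$
An \textit{anticlique of order $j$} is an ordered $j$-tuple of points whose pairwise distances all exceed~$r$. Let $\mathcal A_j\subset X^j$ be the set of these tuples and $t_j=\mu^j(\mathcal A_j)$ its product measure; thus $t_1=1$. The three conditions of~\cite{push2} take the form
\begin{gather}
\int_X m\,d\mu\ls\delta, \label{eq:medium}\\
t_{k+1}\ls\beta, \label{eq:upper}\\
t_k\gs\alpha. \label{eq:lower}
\end{gather}
Here $\alpha>0$, and we allow any $\beta,\delta\gs0$. In the notation of~\cite{push2}, the left-hand sides are $2M(X)$, $(k+1)!\,T_{k+1}(X)$ and $k!\,T_k(X)$.

Let $\mathcal X^*$ denote a structure of order $k$ of maximum measure. For compact $X$, it is shown in~\cite{push1} that (\ref{eq:medium}) and (\ref{eq:upper}) imply
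\begin{equation}
\mu(\mathcal X^*)\gs 1-(2k+1)\sqrt\delta-(k(e+1)+1)\beta^{\frac1{k+1}}.
\label{eq:first}
\end{equation}
Our target is the main result of~\cite{push2} (Theorems~1 and~2 there). Set
$$
\lambda=\frac{k+1}{2}\,\delta+\frac{(k+1)^2\beta^2}{2\alpha^2},\qquad \alpha'=\alpha-\frac12k^3\lambda .
$$
The result assumes (\ref{eq:medium})--(\ref{eq:lower}), the smallness condition $\delta+(k+1)\beta^2/\alpha^2\ls 2/(k+1)^3$ and, in the compact case, continuity of the distribution function of $\rho(x,y)$. It asserts that
\begin{equation}
\mu(\mathcal X^*)\gs\Psi(\alpha,\beta,\delta)=1-(2k+1)\sqrt\delta-\frac{k!\,(k+2)\beta}{\alpha'}.
\label{eq:target}
\end{equation}

This statement has to be read with $\alpha'>0$, which the proof in~\cite{push2} uses tacitly. Indeed, keep $\delta$ and $\beta/\alpha$ fixed, positive and small, and let $\alpha$ tend to $\frac12k^3\lambda$ from below. Then $\Psi\to+\infty$, although all the listed hypotheses hold for the uniform measure on $k$ segments of length $r$ in the real line with gaps greater than $3r$.

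We shall prove (\ref{eq:target}) with $1-\sqrt{k\delta}-\beta/\alpha$ in place of $\Psi$. The following examples are not needed for the proof. They show that, in a bound of this form valid for all values of the parameters, the coefficient of $\beta/\alpha$ cannot be lowered, and $\sqrt{k\delta}$ has the right order in $k$ and $\delta$.

\begin{state}
\begin{enumerate}
\item[(a)] For every $N>k$ there is a space satisfying (\ref{eq:medium})--(\ref{eq:lower}) with $\delta=0$ and $\beta/\alpha=1-k/N$, in which $\mu(\mathcal X^*)=1-\beta/\alpha$.
\item[(b)] For odd $k\gs3$ and all sufficiently small $\delta>0$ there is a space satisfying (\ref{eq:medium})--(\ref{eq:lower}) with $\beta=0$ and some $\alpha>0$, in which $\mu(\mathcal X^*)\ls1-\sqrt{(k-1)\delta/12}$.
\end{enumerate}
\end{state}

\begin{proof}
(a) Take $N$ points of equal mass at mutual distance $4r$, and put $\alpha=t_k$, $\beta=t_{k+1}$. Then $\beta/\alpha=1-k/N$, and a cluster contains at most one point.

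(b) Let $k=2s+1$. On the real line take $s$ translates of $\{0,\,0.9r,\,1.8r,\,2.7r\}$, with mass $p<1/(4s)$ at each point, and one more point of mass $1-4sp$. Place these $s+1$ groups more than $3r$ apart. Then $t_k>0$, $t_{k+1}=0$, and (\ref{eq:medium}) holds with $\delta=6sp^2$. If a structure covered a whole translate, consecutive points would lie in the same cluster, whose diameter would then exceed $2r$. Hence every structure misses measure at least $sp=\sqrt{(k-1)\delta/12}$.
\end{proof}

\section{Covering by clusters}

We begin by ignoring the requirement that the clusters be separated.

\begin{state}
If (\ref{eq:upper}) and (\ref{eq:lower}) hold, then there are pairwise disjoint $2r$-clusters $C_1,\dots,C_k$ with
$$
\sum_{i=1}^k\mu(C_i)\gs1-\frac\beta\alpha .
$$
\label{state:cover}
\end{state}

\begin{proof}
For $a=(a_1,\dots,a_k)\in X^k$ let $U(a)=X\setminus\bigcup_{i}B_r(a_i)$. The tuple $(a_1,\dots,a_k,x)$ is an anticlique exactly when $a\in\mathcal A_k$ and $x\in U(a)$. By Fubini's theorem,
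$$
\int_{\mathcal A_k}\mu(U(a))\,d\mu^k(a)=t_{k+1}\ls\beta .
$$
Since $\mu^k(\mathcal A_k)\gs\alpha$, some $a\in\mathcal A_k$ has $\mu(U(a))\ls\beta/\alpha$. Take $C_i=B_r(a_i)\setminus\bigcup_{j<i}B_r(a_j)$.
\end{proof}

\section{Separation of the clusters}

The next step involves only the medium edges.

\begin{state}
If (\ref{eq:medium}) holds and $C_1,\dots,C_k$ are pairwise disjoint $2r$-clusters, then there is an $r$-cluster structure $\mathcal X$ of order $k$ with
$$
\mu(\mathcal X)\gs\sum_{i=1}^k\mu(C_i)-\sqrt{k\delta}.
$$
\label{state:separate}
\end{state}

\begin{proof}
Put $d_i=\int_{C_i}m\,d\mu$, so that $\sum_i d_i\ls\delta$, and let $I=\{i\colon \mu(C_i)>\sqrt{d_i}\}$. For $i\in I$ the mean of $m$ over $C_i$ is $d_i/\mu(C_i)\ls\sqrt{d_i}$, so we can choose $b_i\in C_i$ with $m(b_i)\ls\sqrt{d_i}$. Define
$$
X_i=B_r(b_i)\setminus\bigcup_{j\in I,\ j<i}B_{2r}(b_j)\quad (i\in I),\qquad X_i=\varnothing\quad(i\notin I).
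$$
Each $X_i$ is a $2r$-cluster. If $x\in X_i$, $y\in X_j$ and $j<i$, then
$$
\rho(x,y)\gs\rho(x,b_j)-\rho(y,b_j)>2r-r=r .
$$
Thus $X_1,\dots,X_k$ form an $r$-cluster structure $\mathcal X$.

Let $x\in C_l$ with $l\in I$. Then $x\in B_{2r}(b_l)$, so there is a least $i\in I$ with $x\in B_{2r}(b_i)$. If $\rho(x,b_i)\ls r$, then $x\in X_i$; otherwise $x\in R(b_i)$. Hence the part of $\bigcup_i C_i$ missed by $\mathcal X$ is covered by the sets $C_i$ with $i\notin I$ and the sets $R(b_i)$ with $i\in I$. Its measure is at most
$$
\sum_{i\notin I}\mu(C_i)+\sum_{i\in I}m(b_i)\ls\sum_{i=1}^k\sqrt{d_i}\ls\sqrt{k\delta},
$$
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\section{Bound for the measure of the cluster structure}

Applied to the clusters of Proposition~\ref{state:cover}, Proposition~\ref{state:separate} gives a structure of measure at least $1-\sqrt{k\delta}-\beta/\alpha$. When $\alpha'>0$, this number is at least $\Psi(\alpha,\beta,\delta)$, because $\sqrt k\ls2k+1$, $\alpha'\ls\alpha$ and $k!\,(k+2)\gs1$. This proves the main theorem.

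\begin{thm}
Let $(X,\rho)$ be a separable metric space, with zero distances allowed, and let $\mu$ be a Borel probability measure satisfying (\ref{eq:medium}), (\ref{eq:upper}) and (\ref{eq:lower}). Then there is an $r$-cluster structure $\mathcal X$ of order $k$ with
\begin{equation}
\mu(\mathcal X)\gs1-\sqrt{k\delta}-\frac\beta\alpha .
\label{eq:main}
\end{equation}
In particular, whenever $\alpha'>0$, any structure $\mathcal X^*$ of maximum measure satisfies (\ref{eq:target}).
\label{th:main}
\end{thm}

Both the finite and the compact theorem of~\cite{push2} follow, without the smallness condition and without continuity of the distribution of distances.

\begin{rem}
In the proof of Proposition~\ref{state:separate}, a point is charged to $R(b_i)$ only if it lies in $B_{2r}(b_i)$. Theorem~\ref{th:main} therefore remains true, with the same proof, if medium edges are defined by $r<\rho(x,y)\ls2r$. The possibility of lowering the threshold $3r$ was suggested in \cite[Section~2]{push1}.
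\end{rem}

\begin{rem}
If $\alpha>k(k-1)\delta$, all $k$ clusters in (\ref{eq:main}) can be taken nonempty. This covers the case $\alpha'>0$, in which $\alpha>\frac14k^3(k+1)\delta\gs k(k-1)\delta$.

To see this, discard the empty $X_i$. While there are fewer than $k$ clusters and some point $z$ is at distance at least $r$ from all of them, add the cluster $\{z\}$. Suppose that the process stops short of $k$ clusters. Then $X$ is covered by fewer than $k$ balls, each of the form $B_{2r}(b_i)$ or $B_r(z)$, so every anticlique of order $k$ has two points $x,y$ in one of these balls. Either $(x,y)$ is a medium edge, or $\rho(x,y)>3r$. In the second case the ball must be some $B_{2r}(b_i)$, and $x,y\in R(b_i)$ by the triangle inequality. Summing over the positions of $x,y$ in the tuple and using $m(b_i)^2\ls d_i$, we reach the contradiction
$$
\alpha\ls\binom k2\Bigl(\delta+\sum_{i\in I}m(b_i)^2\Bigr)\ls k(k-1)\delta .
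$$
\label{rem:nonempty}
\end{rem}

\section{Extension to the case without a lower bound on anticliques}

The earlier bound (\ref{eq:first}), which does not assume (\ref{eq:lower}), also follows from Theorem~\ref{th:main} once the number of clusters is chosen suitably.

\begin{thm}
Suppose that (\ref{eq:medium}) and (\ref{eq:upper}) hold with $\beta>0$. Then there is an $r$-cluster structure $\mathcal X$ of order $k$ with
$$
\mu(\mathcal X)\gs1-\sqrt{k\delta}-\beta^{1/k}.
$$
\end{thm}

\begin{proof}
Let $j\gs1$ be the least integer with $t_{j+1}\ls\beta^{j/k}$. By (\ref{eq:upper}), $j\ls k$. Moreover $t_j\gs\beta^{(j-1)/k}$, by minimality if $j>1$ and because $t_1=1$ if $j=1$. Theorem~\ref{th:main}, with $j$, $\beta^{(j-1)/k}$, $\beta^{j/k}$ in place of $k$, $\alpha$, $\beta$, gives a structure of order $j$ and measure at least $1-\sqrt{j\delta}-\beta^{1/k}$. Add $k-j$ empty clusters.
\end{proof}

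For $\beta\ls1$ this implies (\ref{eq:first}), and for $\beta>1$ that bound is trivial. The exponent $1/k$ matches the example in \cite[Proposition~1]{push2}.

\begin{thebibliography}{9}

\bibitem{push1}
A.\,S.~Pushnyakov, On the relationships of cluster measures and distributions of distances in compact metric spaces, \textit{Zh. Vychisl. Mat. Mat. Fiz.} \textbf{58} (2018), no.~4, 626--635 (in Russian). Statements are cited from the preprint arXiv:1709.08280.

\bibitem{push2}
A.\,S.~Pushnyakov, On improved bound for measure of cluster structure in compact metric spaces, arXiv:1709.08286 (2017) (in Russian).

\bibitem{gonzalez}
T.\,F.~Gonzalez, Clustering to minimize the maximum intercluster distance, \textit{Theoret. Comput. Sci.} \textbf{38} (1985), 293--306.

\bibitem{adpr}
N.~Alon, S.~Dar, M.~Parnas, D.~Ron, Testing of clustering, \textit{SIAM J. Discrete Math.} \textbf{16} (2003), 393--417.

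\bibitem{es}
D.~Ellis, B.~Sudakov, Generating all subsets of a finite set with disjoint unions, arXiv:1010.4877 (2010).

\bibitem{ls}
N.~Linial, M.~Saks, Low diameter graph decompositions, \textit{Combinatorica} \textbf{13} (1993), 441--454.

\end{thebibliography}

\end{document}
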